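# Solvability by Radicals of the Limiting Spectra of Large Separable Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the limiting spectral distribution (LSD) of a separable sample covariance matrix has a closed form. For a shifted Wigner spatial covariance $\alpha I+\beta V$ and AR(1) temporal correlation with coefficient $r$, Mi and Qiu reduced the Cauchy transform to an equation of degree eight, which they solved numerically. We prove that this equation has Galois group $S_8$ for every dimension ratio $c>0$ and all $\alpha>2\beta>0$, $0<|r|<1$. Hence neither the density nor the associated shrinkage function can be expressed by radicals, exponentials and integrals.

We then allow any spatial covariance $\alpha I+B$ and any temporal covariance with compactly supported limiting spectra. If both spectra have algebraic Cauchy transforms and $(c,\alpha)$ avoids an algebraic curve, the Galois group is the full symmetric group, of an explicit degree. For Wigner $B$ and generic AR($p$) noise this degree is $(3p+13)2^{p-2}$. Without assuming algebraicity, we list all pairs of spectra for which the Cauchy transform is expressible by radicals on a non-null set of $(c,\alpha)$. Finally, we construct an irreducible equation of degree eight that is solvable for every $c$ at one exceptional $\alpha$.

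## I. Introduction

Sensor arrays, communication systems and economic panels produce data that are correlated across both space and time. When the dimension is comparable to the sample size, the noise eigenvalues fill a bulk, and detection thresholds and shrinkage rules are computed from its limiting shape. An explicit formula for this shape, like the Marčenko–Pastur law, is therefore valuable. In this article we study when such a formula exists.

We consider the separable model
$$C_N=\frac1T(\Sigma^s_N)^{1/2}W_{N,T}\,\Sigma^t_T\,W_{N,T}^{\mathsf T}(\Sigma^s_N)^{1/2},\qquad \Sigma_N^s=\alpha I_N+B_N,$$
where $W_{N,T}$ has independent standard Gaussian entries and $N/T\to c$. Its LSD is determined by an implicit equation [2], [3].

For $B_N=0$, this equation is a quartic when the noise is AR(1) or MA(1) [4], [5]. Burda et al. [5] also found equations of degree six for ARMA(1,1) and nine for MA(2). Mi and Qiu [1] took $B_N$ to be a Wigner matrix and the noise to be AR(1). They obtained an equation of degree eight, saw no prospect of solving it, and left the last step to numerical root finding.

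More generally, Rao and Edelman [6] showed that free convolutions preserve algebraicity of Cauchy transforms. Młotkowski et al. [7] derived explicit densities in many cases of degree at most four. Algebraic equations are also the basis of recent methods of spectral extrapolation [8].

### A. Obstacles to a closed form

These works give upper bounds on the degree and examples of closed forms. We know of no earlier proof that a closed form is impossible for separable models. A large degree is not such a proof, because the equation may factor or have hidden symmetries. We obtain the following results, in which $\nu$ and $\tau$ are the compactly supported LSDs of $B_N$ and $\Sigma_T^t$.

1. The equation of [1] is irreducible with Galois group $S_8$ whenever $c>0$, $\alpha>2\beta>0$ and $0<|r|<1$ (Theorem VI.1).
2. If $\nu$ and $\tau$ have algebraic Cauchy transforms and $(c,\alpha)$ avoids an algebraic curve, the Galois group is $S_d$ with explicit $d$ (Theorem IV.4, Proposition V.1). For generic AR($p$) noise, $d$ is at least exponential in $p$ (Theorem VI.3).
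3. Exactly three families of pairs $(\nu,\tau)$ admit a formula by radicals on a non-null set of $(c,\alpha)$ (Theorem V.2). For non-white autoregressive noise, only the known AR(1) quartic with degenerate $\nu$ does so (Theorem VI.4).
4. The exceptional curve cannot be omitted (Example V.4).

We obtain the symmetric group from double transitivity and a transposition, following Harris [9]. The closest general result is Esterov's Abel–Ruffini theorem for polynomial systems [10]. It requires all coefficients to be generic, whereas here two arbitrary spectra are fixed and only $z,c,\alpha$ vary.

The article is arranged as follows. Section II describes the LSD, and Section III collects the algebraic tools. Section IV computes the Galois group, and Section V gives the degree and the classification. Section VI treats autoregressive processes and the spiked model.

## II. Limiting spectrum and Cauchy transform

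**Definition II.1.** For a compactly supported probability measure $\mu$, put
$$\mathcal G_\mu(z)=\int\frac{d\mu(t)}{z-t},\qquad \mathcal M_\mu(z)=z\mathcal G_\mu(z)-1 .$$
If $\mu$ has nonzero mean, $\mathcal N_\mu$ is the inverse of $\mathcal M_\mu$ near $z=\infty$. We call $\mu$ *algebraic* if $\mathcal G_\mu$ is algebraic over $\mathbb C(z)$. Its *degree* and *Galois group* are those of the minimal polynomial of $\mathcal G_\mu$ over $\mathbb C(z)$.

Throughout, $\Sigma_N^s$ and $\Sigma_T^t$ are nonnegative definite and independent of $W_{N,T}$. The empirical spectra of $B_N$ and $\Sigma^t_T$ converge almost surely to compactly supported laws $\nu$ and $\tau\ne\delta_0$. We write $\nu_\alpha$ for $\nu$ shifted by $\alpha$, and $s_k,t_k$ for the moments of $\nu_\alpha,\tau$. The pair $(c,\alpha)$ is *admissible* if $c>0$ and $\operatorname{supp}\nu_\alpha\subset(0,\infty)$.

**Theorem II.2** ([2], [3]; in this form [5], [1]). *For admissible $(c,\alpha)$, the matrix $C_N$ has a compactly supported LSD $\mu_{c,\alpha}$, and near $m=0$,*
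$$\mathcal N_{\mu_{c,\alpha}}(m)=cm\,\mathcal N_\tau(cm)\,\mathcal N_{\nu_\alpha}(m).$$

We use the spatial and temporal variables
$$g=\mathcal G_\nu(\xi),\quad x=\xi+\alpha,\quad m=xg-1;\qquad n=\mathcal M_\tau(y),\quad b=yn .$$
Theorem II.2 says that $m=\mathcal M_{\mu_{c,\alpha}}(z)$ is parametrized by
$$z=xb,\qquad n=cm. \tag{II.1}$$
As $\xi,y\to\infty$,
$$xm=s_1+\frac{s_2}{s_1}m+O(m^2),\qquad b=t_1+\frac{t_2}{t_1}n+O(n^2). \tag{II.2}$$

**Lemma II.3.** *Suppose that $\mu_{c,\alpha}$ is algebraic for a non-null set of admissible parameters. Then $\nu$ and $\tau$ are algebraic. If its degree is at most $d$ on a non-null set, then it is at most $d$ for all admissible parameters.*

*Proof.* We have $m=\sum_{k\ge1}s_k(b/z)^k$, where $b$ is a power series in $cm$. Thus the coefficients of $m$, as a series in $1/z$, are polynomials in $(c,\alpha)$. At $c=0$ this series is $\mathcal M_{\nu_\alpha}(z/t_1)$.

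Linear dependence of the series $z^{-k}m^l$, $0\le k\le D$, $0\le l\le d$, amounts to the vanishing of minors, which are polynomials in $(c,\alpha)$. For some $(D,d)$ they vanish on a non-null set, hence identically. This proves the last assertion. Taking $c=0$ shows that $\nu$ is algebraic. Then $x$ and $z$ are algebraic in $m$, and so are $b=z/x$ and $y=b/n$. ∎

When $\nu$ and $\tau$ are algebraic, let $X$ and $Y$ be the compact Riemann surfaces with function fields $\mathbb C(\xi,g)$ and $\mathbb C(y,n)=\mathbb C(b,n)$. We write $\deg$ for the degree of a function on its surface. The expansions at infinity define points $P_0\in X$ and $Q_0\in Y$, at which $\xi$ and $y$ have simple poles. Letting $y\uparrow0$ along the negative axis defines a point $Q_1\in Y$ with
$$b(Q_1)=0,\qquad n(Q_1)=-\tau((0,\infty))\ne0. \tag{II.3}$$

## III. Galois theory in brief

A function is *expressible by quadratures* if it is obtained from constants and $z$ by finitely many arithmetic operations, radicals, exponentiations and integrations. The Galois group of an algebraic function is its monodromy group. It is primitive exactly when the corresponding extension of $\mathbb C(z)$ has no proper intermediate field. The word *general* means outside a proper algebraic subset.

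**Theorem III.1** ([11]). *An algebraic function is expressible by quadratures if and only if it is expressible by radicals, and if and only if its Galois group is solvable.*

**Corollary III.2.** *Let $\mu$ have degree $d\ge5$ and Galois group $S_d$. Then $\mathcal G_\mu$ is not expressible by quadratures. Neither is the density or the distribution function of $\mu$, on any interval where the density is positive and analytic.*

*Proof.* By Stieltjes inversion, the density is a constant multiple of the difference of two distinct branches of $\mathcal G_\mu$. Its conjugates are all such differences. Since the sum of the branches is rational, these differences generate the whole splitting field. Finally, expressibility by quadratures is preserved by differentiation. ∎

**Theorem III.3** ([12, Thm. 3.3.1], [13, Ch. III]).

*(i) If a morphism from an irreducible variety to $\mathbb C^2$ is dominant, the preimage of a general line is irreducible.*

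*(ii) The line sections of an irreducible complex plane curve of degree $d\ge2$ have monodromy group $S_d$. A general tangent line is simply tangent at one point and transversal elsewhere.*

## IV. The Galois group of a separable model

In this section $\nu$ and $\tau$ are algebraic. Consider the rational map
$$\Phi=(z,c,\alpha)=(xb,\ n/m,\ \alpha):\ \mathcal W=X\times Y\times\mathbb C\dashrightarrow\mathbb C^3 .$$
Near $(P_0,Q_0)$ we have $z\sim s_1t_1/m$, so $\Phi$ is generically finite. Let $d$ be its degree.

Choose a Zariski open set $\Omega\subset\mathbb C^3$ over which $\Phi$ is an unramified covering and $x,m,b,n$ are finite and nonzero. Let $\mathcal W^{(2)}$ be the variety of ordered pairs of distinct points in a common fibre over $\Omega$. Primes denote values at the second point.

For general $(c,\alpha)$, let $Z$ be the normalization of the curve $\{n=cm\}\subset X\times Y$. The function $z$ is nonconstant on every component of $Z$ and has total degree $d$.

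**Lemma IV.1.** *Suppose that $\mathcal W^{(2)}$ is irreducible. Suppose also that, for a Zariski dense set of $(c,\alpha)$, some fibre of $z:Z\to\mathbb P^1$ contains exactly one critical point, and that this point is simple. Then $z:Z\to\mathbb P^1$ has monodromy group $S_d$ for general $(c,\alpha)$.*

*Proof.* Irreducibility means that the monodromy group of $\Phi$ is doubly transitive. The projection of $\Omega$ to the $(c,\alpha)$-plane is a locally trivial fibration over a Zariski open set. Hence the monodromy groups of $z$, for general $(c,\alpha)$, are identified with one normal subgroup of that group. This subgroup contains a transposition, and by conjugation it contains all transpositions. ∎

### A. Double transitivity

**Lemma IV.2.** *If $\nu$ is not a point mass, then $\mathcal W^{(2)}$ is irreducible.*

*Proof.* The components of $\mathcal W^{(2)}$ are disjoint, and $(P,Q,\alpha)$ are local coordinates on each. It suffices to show that every component dominates $Y\times Y$ under $(Q,Q')$, and that the general fibre of this projection is irreducible.

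*Step 1: dominance.* If a component does not dominate, then locally $Q'$ depends only on $Q$. Fix a general $Q$ and put $\sigma=b/b'$ and $\omega=n'/n$. Then $x'=\sigma x$ and $m'=\omega m$. So for an open set of $\alpha$, the irreducible plane curve traced by $(x,m)$ is invariant under this scaling.

For general $\alpha$ that curve meets the axis $x=0$ exactly at $(0,-1)$. Hence $\omega=1$, and the curve traced by $(\xi,g)$ is invariant under
$$(\xi,g)\mapsto(\sigma\xi+(\sigma-1)\alpha,\ g/\sigma).$$
If $\sigma\neq1$, two values of $\alpha$ yield invariance under a nonzero translation of $\xi$. This is impossible because $g$ is nonconstant. Thus $\sigma=1$, and $(\xi,g,b,n)=(\xi',g',b',n')$. The two points then coincide generically, a contradiction.

*Step 2: the fibres.* Fix a general pair $(Q,Q')$. The equation $xb=x'b'$ determines $\alpha$ from $(P,P')$ and gives $\xi-\xi'=z(1/b-1/b')$. Substitute $m=zg/b-1$ and $m'=zg'/b'-1$ in $m/n=m'/n'$ and eliminate $z$. The result is
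$$b'n'A+bnA'=(b-b')(n-n'),\qquad A=(\xi-\xi')g,\quad A'=(\xi'-\xi)g'. \tag{IV.1}$$
The fibre is therefore an open subset of the preimage of a line under $(A,A'):X\times X\dashrightarrow\mathbb C^2$.

This map is dominant. Indeed, let $\bar\xi$ be the mean of $\nu$. As $P'\to P_0$,
$$\big(A'-1,\ A(A'-1)\big)\longrightarrow\big(0,\ (\xi-\bar\xi)g\big).$$
The last function is nonconstant because $\nu$ is not a point mass. So the closure of the image of the pair on the left is irreducible and contains a coordinate axis. It is not equal to that axis, because $A'\not\equiv1$. Hence it is the whole plane.

The line (IV.1) is general. Its normalized coefficients are
$$\frac{(b'n',\ bn)}{(b-b')(n-n')}\longrightarrow\Big(0,\ \frac b{b-t_1}\Big)\qquad(Q'\to Q_0),$$
and the same reasoning shows that they dominate $\mathbb C^2$. Theorem III.3(i) now applies. ∎

### B. A transposition

We first record an identity at critical points. Let $(P,Q)$ be a critical point of $z$ on $Z$. Assume that $x,m,b,n$ are finite and nonzero there, and that $dm$ and $dn$ do not both vanish. With $\alpha$ fixed, there is a Lagrange multiplier $\Lambda$ such that
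$$\frac{db}b=\Lambda\frac{dn}n\ \text{ on }Y,\qquad \frac{dx}x=-\Lambda\frac{dm}m\ \text{ on }X. \tag{IV.2}$$
Now let $\alpha$ vary as well. Since $\partial_\alpha x=1$, $\partial_\alpha m=g$ and $xg=m+1$, we obtain the following identity of covectors on $\mathcal W$ at this point:
$$dz=\Lambda z\,\frac{dc}c+b\Big(1+\Lambda+\frac{c\Lambda}n\Big)d\alpha. \tag{IV.3}$$

**Lemma IV.3.** *If $\nu$ is not a point mass, the second hypothesis of Lemma IV.1 holds. Moreover, $m$ is a local coordinate on $Z$ at the critical point.*

*Proof.* Define
$$\lambda=\frac{d\log b}{d\log n}\ \text{ on }Y,\qquad \ell=-\frac{d\log x}{d\log m}\ \text{ on }X\times\mathbb C,$$
where the differentials in $\ell$ are taken along $X$.

*Step 1: a family of critical points.* By (II.2),
$$\lambda=\frac{t_2}{t_1^2}n+O(n^2),\qquad \ell=1-\frac{s_2}{s_1^2}m+O(m^2).$$
Thus $\lambda$ is nonconstant. Also $s_2/s_1^2=1+\operatorname{Var}(\nu)/(\alpha+\bar\xi)^2$ depends on $\alpha$. Hence both maps $(Q,c)\mapsto(n/c,\lambda)$ and $(P,\alpha)\mapsto(m,\ell)$ dominate $\mathbb C^2$.

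Inverting them over a small general ball gives a surface $R\subset\mathcal W$ on which $\lambda=\ell$. Both $(Q,c)$ and $(P,\alpha)$ are coordinates on $R$. We may assume that $x,m,b,n,dm,dn,d\lambda,\lambda$ and $1+\lambda$ are finite and nonzero on $R$. Near $R$, the functions $(m,c,\alpha)$ are coordinates on $\mathcal W$, and
$$m\,\partial_m\log z=\lambda-\ell .$$
So $R$ consists of critical points, with $\Lambda=\lambda(Q)$.

*Step 2: they are simple.* Since $d\lambda\neq0$, the function $\lambda-\ell$ is a reduced equation of $R$. Suppose that $\partial_m(\lambda-\ell)$ vanishes identically on $R$. Then $\partial_m$ is tangent to $R$, so on $R$ both $z$ and $\alpha$ depend only on $c$. For fixed $c$, (IV.3) gives
$$\frac{dz}{dc}=\frac{z}{c}\,\lambda+\frac{d\alpha}{dc}\,b\Big(1+\lambda+\frac{c\lambda}{n}\Big)$$
on an open subset of $Y$, and hence on all of $Y$. By (II.3), $\lambda$ has a pole at $Q_1$, while $b$ vanishes there and $n$ does not. The right side has a pole and the left side is constant, a contradiction.

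After shrinking $R$, the critical points are therefore simple, and $(c,\alpha)$ are also coordinates on $R$. Denote the critical value by $z_*(c,\alpha)$. By (IV.3),
$$c\,\partial_c\log z_*=\lambda(Q),\qquad \partial_\alpha z_*=b\Big(1+\lambda+\frac{c\lambda}n\Big). \tag{IV.4}$$

*Step 3: there is no second critical point in the fibre.* The critical points of $z$ are algebraic functions of $(c,\alpha)$. If the lemma failed, then on a smaller ball there would be a second holomorphic family $(P',Q')$ of critical points with the same value $z_*$.

Suppose first that $m'$ is identically $0$ or $\infty$. Then $Q'$ is constant and $P'$ depends only on $\alpha$. Let $k$ and $l\ne0$ be the orders of $b$ and $n$ at $Q'$. On $Z$,
$$z^l=(x^lm^k)\,(b^ln^{-k})\,c^k .$$
At $(P',Q')$ the first factor depends only on $\alpha$, and the second is a nonzero constant. Thus $c\,\partial_c\log z_*=k/l$. This contradicts (IV.4), because $\lambda$ is nonconstant.

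We may therefore assume that $m'$ and $n'$ are finite and nonzero. The same is true of $x'$ and $b'$, and the differentials $dm(P')$, $dn(Q')$ do not both vanish. Otherwise $c=n(Q')/m(P')$ would take only finitely many values for each $\alpha$.

Hence (IV.3) applies to the second family. Comparing with (IV.4), its multiplier is $\lambda(Q)$, and
$$b(1+\lambda)+c\lambda\,\frac bn=b'(1+\lambda)+c\lambda\,\frac{b'}{n'},\qquad\lambda=\lambda(Q). \tag{IV.5}$$
By (IV.2), either $Q'$ is a constant zero of $dn$, or $\lambda(Q')=\lambda(Q)$. In both cases $Q'$ does not depend on $c$ in the coordinates $(Q,c)$. Comparing coefficients of $c$ in (IV.5) gives $b'=b$ and $n'=n$. Then (II.1) gives $x'=x$ and $m'=m$.

As $P$ and $Q$ are general, $(P',Q')=(P,Q)$. The curve $\{n=cm\}$ is smooth there, so the two points of $Z$ coincide. This is a contradiction. ∎

**Theorem IV.4.** *Let $\nu$ and $\tau$ be algebraic. For general admissible $(c,\alpha)$, the law $\mu_{c,\alpha}$ has degree $d$ and Galois group $S_d$. If $\nu$ is a point mass, $d$ is the degree of the plane curve traced by $(y,b)$.*

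*Proof.* If $\nu$ is not a point mass, Lemmas IV.2 and IV.3 verify the hypotheses of Lemma IV.1.

If $\nu$ is a point mass, then $x=s_1(1+1/m)$ and $z=s_1(b+cy)$. The fibres of $\Phi$ are line sections of the curve $(y,b)$. By (II.2) this curve is not a line, so its tangents have varying slope. Theorem III.3(ii) verifies the hypotheses, with $m$ a local coordinate at a general point of tangency.

In both cases $Z$ is irreducible and $z$ has monodromy group $S_d$, which is primitive. Since $m$ is a local coordinate at a critical point of $z$, it is not a rational function of $z$. Hence $\mathbb C(z,m)=\mathbb C(Z)$. The branch of $m$ at $(P_0,Q_0)$ is $\mathcal M_{\mu_{c,\alpha}}$. ∎

## V. Degrees and closed forms

The next formula is the boundary count underlying Bernstein's theorem [14]. Fix a general $\alpha$. For $P\in X$, let $(i,j)$ be the orders of $(x,m)$ at $P$. For $Q\in Y$, let $(k,l)$ be the orders of $(b,n)$ at $Q$. Put $a^\pm=\max(\pm a,0)$.

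**Proposition V.1.** *For algebraic $\nu,\tau$ and either choice of sign,*
$$d=\deg n\sum_{P:\,j=0}i^\pm+\deg m\sum_{Q:\,l=0}k^\pm+\sum_{(P,Q):\,jl>0}\big(i|l|+k|j|\big)^\pm. \tag{V.1}$$

*Proof.* We count the zeros, or the poles, of $z=xb$ on $Z$ for general $c$. Let $j=0$ and $i\ne0$. Then $cm(P)$ is a regular value of $n$, and $b$ is finite and nonzero on its fibre. So $P$ lies under $\deg n$ points of $Z$, at each of which $z$ has order $i$. The second sum is symmetric.

If $jl>0$, there are $e=\gcd(|j|,|l|)$ points of $Z$ over $(P,Q)$. Each has ramification index $|l|/e$ over $X$ and $|j|/e$ over $Y$. Thus $z$ has order $(i|l|+k|j|)/e$ at each of them. ∎

Because $\alpha$ is general, $m=-1$ at every zero of $x$. Therefore
$$\sum_{j=0}i^+=\deg\xi,\qquad\text{and}\qquad i\le0\ \text{ whenever }j\ne0. \tag{V.2}$$

### A. Classification

A law $\nu$ with mean $\bar\xi$ and variance $\sigma^2>0$ is *free Meixner* [15] if, for some constants $a_1,a_2$,
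$$g=\frac1{\xi-\bar\xi-w},\qquad \xi=\frac{\sigma^2}w+a_1+a_2w. \tag{V.3}$$
This class contains the semicircle, Marčenko–Pastur and two-point laws.

**Theorem V.2.** *Let $\nu$ and $\tau\neq\delta_0$ be compactly supported, with $\tau$ on $[0,\infty)$. The transform $\mathcal G_{\mu_{c,\alpha}}$ is expressible by radicals for a non-null set of admissible $(c,\alpha)$ if and only if one of the following holds.*

*(a) $\nu$ is a point mass, and $(y,y\mathcal M_\tau(y))$ traces an algebraic curve of degree at most four.*

*(b) $\mathcal M_\tau$ is a rational function of $y\mathcal M_\tau$ of degree one, and $\nu$ is free Meixner or a three-point law.*

*(c) $\mathcal M_\tau$ is a rational function of $y\mathcal M_\tau$ of degree two, and $\nu$ is a two-point law.*

*In these cases the transform is expressible by radicals for all admissible parameters.*

*Proof.* By Lemma II.3 and Theorem IV.4, it suffices to determine the algebraic pairs with $d\le4$. Point masses give (a), so assume that $\nu$ is not a point mass.

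The function $E=\xi-1/g$ is then nonconstant, and $m=g(E+\alpha)$. Besides $P_0$, where $(i,j)=(-1,1)$, there are $\deg E$ points with $E=-\alpha$, where $(i,j)=(0,1)$. Thus
$$\deg m\ge1+\deg E\ge2 .$$
Put $K=\sum_{l=0}k^+$, which is at least $1$ by (II.3). By (V.1) and (V.2),
$$d=\deg\xi\,\deg n+K\deg m+J,\qquad J=\sum_{jl>0}(i|l|+k|j|)^+ .$$

We claim that $\deg b\ge2$ implies $d\ge5$. This is immediate if $K\ge2$. Otherwise $b$ has a zero $Q$ with $l\ne0$.

- If $l>0$, then $n$ vanishes at both $Q$ and $Q_0$, so $\deg n\ge2$. Pairing $Q$ with a point of type $(0,1)$ gives $J\ge1$. Hence $d\ge2+2+1$.
- If $l<0$, pair $Q$ with all poles of $m$. Since $P_0$ is a pole of $x$ with $j>0$, we have $\sum_{j<0}|i|\le\deg\xi-1$. Hence $J\ge\deg m-\deg n\,(\deg\xi-1)$, and $d\ge\deg n+2\deg m\ge5$.

It remains to treat $\deg b=1$. Then $n$ is a rational function of $b$ of degree $\deg n$. Also $K=1$ and $J=0$, so
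$$d=\deg\xi\,\deg n+\deg m .$$
If $\deg\xi=1$, then $g$ is rational and $\nu$ consists of $\deg m$ atoms. The condition $d\le4$ allows two atoms with $\deg n\le2$, or three atoms with $\deg n=1$. If $\deg\xi\ge2$, it requires $\deg\xi=\deg m=2$ and $\deg n=1$.

Finally, $\deg m=2$ if and only if $\nu$ is free Meixner. Indeed, $\deg m=2$ forces $\deg E=1$, so $w=E-\bar\xi$ is a global coordinate on $X$, with $w\sim\sigma^2/\xi$ at $P_0$. The only zeros of $m=g(w+\bar\xi+\alpha)$ are $w=0$ and $w=-\bar\xi-\alpha$. Thus $1/g$ has a simple pole at $0$, at most a simple pole at $\infty$, and no others. This is (V.3). Conversely, (V.3) gives $\deg m=2$ and $\deg\xi\le2$. ∎

**Remark V.3.** The temporal laws in (b) are familiar. After removing a possible atom at zero and renormalizing, the condition reads
$$b=\frac{t_1(1+n)}{1-\kappa n},\qquad \kappa=\frac{t_2}{t_1^2}-1\ge0 .$$
This is a point mass for $\kappa=0$ and a dilated inverse Marčenko–Pastur law for $\kappa>0$. For a Wigner spatial covariance, no other temporal law gives a formula by radicals on a non-null set.

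### B. A solvable equation of degree eight

**Example V.4.** Recall that the S-transform $S(m)=(1+m)/(m\mathcal N(m))$ is multiplicative under free multiplicative convolution. Marčenko–Pastur laws have $S=1/(1+\kappa m)$, and their normalized inverses have $S=1-\kappa m$. So for $0<a<1$ there are compactly supported laws with
$$S_\nu(m)=\frac{(1-m)^3}{(1+am)^3},\qquad S_\tau(n)=\frac{(1-an)^3}{(1+n)^2(1+an)} .$$
The law $\nu$ is supported in $(0,\infty)$, so $\alpha=0$ is admissible. There (II.1) becomes
$$z=\frac{(1+m)(1+acm)(1+am)^3(1+cm)^3}{m(1-m)^3(1-acm)^3}.$$
No factors cancel, so $\mu_{c,0}$ has degree eight for every $c>0$. However, with $s=acm+1/m$,
$$z=\frac{(s+1+ac)(s+a+c)^3}{(s-1-ac)^3}.$$
Solving a quartic for $s$ and a quadratic for $m$ gives a formula by radicals for every $c$. Here $\deg b=4$, so this pair is not in the list of Theorem V.2. The formula thus disappears for general $(c,\alpha)$.

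## VI. Spectra of autoregressive Gaussian processes

### A. Wigner spatial covariance and AR(1) noise

By Example V.4, a generic statement does not decide whether the model of [1] has a closed form at special parameters. We show that it never does.

**Theorem VI.1.** *Let $\nu$ be the semicircle law on $[-2\beta,2\beta]$, and let $\Sigma^t_T[k,l]=r^{|k-l|}$. For every $c>0$, $\alpha>2\beta>0$ and $0<|r|<1$, the LSD has degree eight and Galois group $S_8$. In particular, its Cauchy transform, density and distribution function are not expressible by quadratures, in the sense of Corollary III.2.*

Put
$$\rho=\frac\alpha\beta>2,\qquad \gamma=\frac{1+r^2}{1-r^2},\qquad \kappa=c\sqrt{\gamma^2-1}<c\gamma .$$
We have $g=w/\beta$ with $\xi=\beta(w+1/w)$. Also $\mathcal N_\tau(n)=\gamma+\sqrt{\gamma^2-1+n^{-2}}$ by [1]. Hence (II.1) reads
$$m=w(w+\rho),\quad x=\frac{\beta(m+1)}w,\quad b=c\gamma m+v,\quad v^2=1+\kappa^2m^2,\quad z=xb. \tag{VI.1}$$
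The quartic $1+\kappa^2w^2(w+\rho)^2$ has simple roots, because the only critical value of $m$ is real. Thus the curve $Z$ with coordinates $(w,v)$ has genus one.

The function $z$ has simple poles at $A_\pm=(0,\pm1)$. It has triple poles at the two points $\infty_\pm$ where $v\sim\pm\kappa m$. So $\deg z=8$. These four poles are real, and for large real $z$ the fibre has exactly four real points.

**Lemma VI.2.** *On some real interval of values of $z$, the fibre has exactly two or exactly six real points.*

*Proof.* Suppose first that $c\rho^2<4$, so that $c<1$. Then $z$ vanishes at the following points:

- four real points with $m=-1$;
- two real points with $(cm,v)=(1,-\gamma)$;
- two nonreal points with $(cm,v)=(-1,\gamma)$.

These eight zeros are distinct, hence simple. Fibres over small real $z$ have six real points.

Now suppose that $c\rho^2\ge4$. We show that each value in
$$I=\big(\alpha\max(1,c\gamma),\ \alpha(1+c\gamma)\big)$$
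is attained at exactly two real points. Write $z_\pm(w)$ for the branches with $\pm v>0$, and let $w_2<-1<w_1<0$ be the roots of $m=-1$. On $(w_1,\infty)$ the function $xm=\beta(m+1)(w+\rho)$ is positive and increasing, and it equals $\alpha$ at $w=0$.

*Case $w>0$.* Here $z_+\ge x+c\gamma xm>\alpha(1+c\gamma)$. The branch $z_-=xm\,(c\gamma-\sqrt{\kappa^2+m^{-2}})$ increases wherever it is positive, and takes each positive value once.

*Case $w_1<w<0$.* Here $z_\pm=xm\,(c\gamma\mp\sqrt{\kappa^2+m^{-2}})$. Thus $z_+<c\gamma\alpha$, while $z_-$ increases from $0$ to $\infty$.

*Case $w_2\le w\le w_1$.* Here $0\le x<\alpha$ and $b\le1+(\kappa-c\gamma)|m|\le1$. So $z<\alpha$.

*Case $w<w_2$.* Here $x=-\beta(m+1)/|w|<0$ and $|w|>1$. If $m\le0$, then
$$z\le\beta(1-|m|)(1+2c\gamma|m|)\le\beta(1+c\gamma/2)<\alpha\max(1,c\gamma).$$
If $m>0$, then $|w|>\rho$. In this case $z>0$ requires $b<0$, which forces $cm<1$ and $|b|\le1$. Hence $z\le\beta(1+1/c)/\rho\le\alpha/2$.

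Only the first two cases contribute, with one point each. ∎

*Proof of Theorem VI.1.* We first prove that the monodromy group $\Gamma$ of $z$ is primitive. Consider the involutions
$$\iota(w,v)=(w,-v),\qquad \vartheta(w,v)=(-\rho-w,-v).$$
Both exchange $\infty_+$ and $\infty_-$. In the group law of $Z$, every involution has the form $P\mapsto\pm P+t$, and within each type it is determined by the image of one point. The map $\iota$ has fixed points, while $\vartheta$ has none. Thus $\vartheta$ is translation by the point $t=\infty_--\infty_+$, which has order two. No other involution exchanges $\infty_+$ and $\infty_-$.

Suppose that $z$ factors through a map $\pi:Z\to Z'$ of degree two. Its deck involution fixes no pole of $z$, since all pole orders are odd. It therefore exchanges $\infty_\pm$ and exchanges $A_\pm$. But $\iota$ does not preserve $z$, and $\vartheta$ sends $w=0$ to $w=-\rho$. This is a contradiction.

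Suppose next that $\deg\pi=4$. As the pole orders are odd, $z$ has two simple poles on $Z'$. Their pullbacks must be $3\infty_++A$ and $3\infty_-+A'$, with $\{A,A'\}=\{A_+,A_-\}$. So $\pi$ is ramified, $Z'$ has genus zero, and these divisors are linearly equivalent. This gives $A'=A-3t=\vartheta(A)$, again a contradiction.

Thus $\Gamma$ is primitive. Since $\deg m=4<8$, we have $m\notin\mathbb C(z)$, and so $\mathbb C(z,m)=\mathbb C(Z)$. The minimal polynomial $F$ of $m$ therefore has degree eight, and it has coefficients in $\mathbb R(z)$. For all but finitely many real $z$, its real roots correspond to the real points of the fibre.

Let $\Gamma_{\mathbb R}\supset\Gamma$ be the Galois group of $F$ over $\mathbb R(z)$. Complex conjugation at a general real $z$ defines an element of $\Gamma_{\mathbb R}$ that fixes exactly the real roots. Large $z$ gives a nontrivial element with four fixed points. Lemma VI.2 gives an odd permutation.

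The primitive groups of degree eight are [16]
$$\mathrm{AGL}_1(8),\quad \mathrm{A\Gamma L}_1(8),\quad \mathrm{AGL}_3(2),\quad \mathrm{PSL}_2(7),\quad \mathrm{PGL}_2(7),\quad A_8,\quad S_8 .$$
Only $\mathrm{PGL}_2(7)$ and $S_8$ contain odd permutations. Nontrivial elements of $\mathrm{PGL}_2(7)$ fix at most two points. Hence $\Gamma_{\mathbb R}=S_8$, and $\Gamma$ has index at most two in it.

Finally, the same root counts show that the discriminant of $F$ takes both signs on $\mathbb R$. It has a zero or pole of odd order, so it is not a square in $\mathbb C(z)$. Therefore $\Gamma=S_8$. ∎

### B. Higher orders

An AR($p$) process has spectral density $f(\omega)=1/H(2\cos\omega)$, where $H$ is a real polynomial of degree $p\ge1$ that is positive on $[-2,2]$. By Szegő's theorem, $\tau$ is the law of $f(\omega)$ for uniform $\omega$.

Put $u=1/y$, and let $\zeta_1,\dots,\zeta_p$ be the roots of $H(\zeta)=u$. Writing $\dot H$ for the derivative, partial fractions give
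$$b=\frac1{2\pi}\int_0^{2\pi}\frac{d\omega}{H(2\cos\omega)-u}=\sum_{h=1}^p\phi_h,\qquad \phi_h=\frac{-1}{\dot H(\zeta_h)\sqrt{\zeta_h^2-4}}, \tag{VI.2}$$
and $n=ub$. Every branch of $b$ has the form $\sum\pm\phi_h$. Puiseux expansion of the $\zeta_h$ shows that every branch satisfies
$$b=O(1/u)\ \text{ at }\infty,\qquad b=o(|u-u_0|^{-1})\ \text{ at each finite }u_0. \tag{VI.3}$$

We call $H$ *nondegenerate* if its $p-1$ critical values, together with $H(2)$, $H(-2)$ and $0$, are $p+2$ distinct numbers. This holds for general coefficients.

**Theorem VI.3.** *Let the noise be AR($p$) with nondegenerate $H$, and let $\nu$ be algebraic. For general admissible $(c,\alpha)$, the LSD has degree*
$$d\ge(p+7)2^{p-2},$$
*with equality if $\nu$ is a point mass. If $\nu$ is a semicircle law, then*
$$d=(3p+13)2^{p-2}=8,\ 19,\ 44,\ 100,\ \dots$$

*Proof.* A loop around $u=H(2)$ changes the sign of exactly one $\phi_h$. Monodromy is transitive on the $\zeta_h$, so every single sign change occurs. Hence all $2^p$ sums $\sum\pm\phi_h$ are branches of $b$. They are distinct, since changing one sign in a vanishing signed subsum would give $\phi_h=0$. Thus $\deg y=2^p$.

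At each of $H(\pm2)$, all $2^p$ branches grow like $|u-u_0|^{-1/2}$. Each of these two values therefore accounts for $2^{p-1}$ poles of $b$, counted with multiplicity.

At a critical value, two roots collide. With matching square roots, the corresponding terms are $\pm C(u-u_0)^{-1/2}+O(1)$ with $C\neq0$. Half of the branches are then unbounded, which accounts for $2^{p-2}$ poles. There are no other poles, so
$$\deg b=2^p+(p-1)2^{p-2}=(p+3)2^{p-2}.$$
The functions $b$ and $n=ub$ have the same poles, with the same orders. All $2^p$ poles of $y=b/n$ are zeros of $n$.

Apply (V.1) with the minus sign. The point $P_0$ contributes $\sum_{l>0}(k-l)^-=2^p$. By (V.2), a point with $j<0$ contributes $(|i|+|j|)\deg b$. Hence
$$d\ge2^p+\deg m\,\deg b\ge(p+7)2^{p-2}.$$

For a point mass, the zeros and poles of $m$ and the poles of $x$ have types $(-1,1)$ and $(0,-1)$. This gives $d=2^p+\deg b$. For a semicircle law, (VI.1) gives the types $(-1,1)$, $(0,1)$ and $(-1,-2)$. The second type contributes nothing, so $d=2^p+3\deg b$. ∎

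The next result needs no nondegeneracy.

**Theorem VI.4.** *Let $\nu$ be compactly supported, and let $\tau$ be the law of a nonconstant stationary ARMA spectral density $f$. Suppose that $\mathcal G_{\mu_{c,\alpha}}$ is expressible by radicals for a non-null set of admissible parameters. Then $\nu$ is a point mass. If the noise is purely autoregressive, then $\tau$ is also the law of an AR(1) spectral density.*

*Proof.* By Lemma II.3, both laws are algebraic. Since $f$ is smooth, $\mathcal G_\tau(y)$ is unbounded as $y\downarrow\max f$ and as $y\uparrow\min f$. If $\min f>0$, then $b$ has two poles.

If $\min f=0$, then $\mathcal G_\tau$ has a pole at $Q_1$. On the other hand $y\mathcal G_\tau$ vanishes there, because $\tau$ has no atoms. So $y$, and with it $b$, vanishes to order at least two at $Q_1$.

In both cases $\deg b\ge2$. This excludes (b) and (c) of Theorem V.2, so $\nu$ is a point mass and $d\le4$.

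Now let the noise be autoregressive, and let $u_\pm$ be the extreme values of $H$ on $[-2,2]$. The number $d$ counts the poles of $b+cy$. By (VI.3), it equals $\deg y$ plus the number of poles of $b$ over $u\ne0$. The latter include poles over $u_\pm$. Also $\deg y\ge2$, because $\tau$ has no atoms. Thus $\deg y=2$, and $b$ has no further poles over $u\ne0$.

The double cover $Y$ is unramified at $Q_0$, hence at both points over $u=0$. By (VI.3), $b$ has no pole there. Again by (VI.3), the sum of the two branches of $b$ is a rational function without poles that vanishes at infinity, so it is zero. Therefore $b^2$ is rational, with simple poles at $u_\pm$ only. Since $b\sim-1/u$ in (VI.2),
$$b^2=\frac1{(u-u_-)(u-u_+)} .$$
So $H(2\cos\omega)$ has an arcsine law, which is the law obtained from a linear $H$. ∎

Conversely, a point mass with AR(1) noise gives $d=4$ by Theorem VI.3. This is the quartic of [4], [5].

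### C. Low-rank spiked sample covariance matrices

For a low-rank perturbation of $C_N$, the results of [17] are used in [1] to relate a spike $\theta$ to its outlier $\eta$ through $\theta=1/\mathcal G_{\mu_{c,\alpha}}(\eta)$. The two directions of this relation behave differently.

**Corollary VI.5.** *Under the assumptions of Theorem VI.1, the map $\theta\mapsto\eta$ is expressible by radicals. The shrinkage function $\eta\mapsto\theta$ is not expressible by quadratures on any interval above the bulk.*

*Proof.* On the curve (VI.1),
$$\mathcal G_{\mu_{c,\alpha}}=\frac{m+1}z=\frac w{\beta b}.$$
This function has exactly four zeros, all simple, at $A_\pm$ and $\infty_\pm$. Thus $z$ is algebraic of degree at most four over $\mathbb C(\theta)$, which proves the first claim. The second follows from Theorem VI.1. ∎

## References

[1] T. Mi and R. C. Qiu, "Asymptotics of empirical eigenvalues for large separable covariance matrices," arXiv:1910.04408, 2019.

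[2] L. Zhang, *Spectral Analysis of Large Dimensional Random Matrices*, Ph.D. thesis, National University of Singapore, 2006.

[3] D. Paul and J. W. Silverstein, "No eigenvalues outside the support of the limiting empirical spectral distribution of a separable covariance matrix," *J. Multivariate Anal.*, vol. 100, 2009.

[4] B. Jin, C. Wang, B. Miao and M.-N. Lo Huang, "Limiting spectral distribution of large-dimensional sample covariance matrices generated by VARMA," *J. Multivariate Anal.*, vol. 100, 2009.

[5] Z. Burda, A. Jarosz, M. A. Nowak and M. Snarska, "A random matrix approach to VARMA processes," *New J. Phys.*, vol. 12, 2010.

[6] N. R. Rao and A. Edelman, "The polynomial method for random matrices," *Found. Comput. Math.*, vol. 8, 2008.

[7] W. Młotkowski, M. A. Nowak, K. A. Penson and K. Życzkowski, "Spectral density of generalized Wishart matrices and free multiplicative convolution," *Phys. Rev. E*, vol. 92, 2015.

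[8] S. Ameli, C. van der Heide, L. Hodgkinson and M. W. Mahoney, "Free decompression with algebraic spectral curves," arXiv:2605.03634, 2026.

[9] J. Harris, "Galois groups of enumerative problems," *Duke Math. J.*, vol. 46, 1979.

[10] A. Esterov, "Galois theory for general systems of polynomial equations," *Compos. Math.*, vol. 155, 2019.

[11] A. Khovanskii, *Topological Galois Theory*. Springer, 2014.

[12] R. Lazarsfeld, *Positivity in Algebraic Geometry I*. Springer, 2004.

[13] E. Arbarello, M. Cornalba, P. A. Griffiths and J. Harris, *Geometry of Algebraic Curves I*. Springer, 1985.

[14] D. N. Bernstein, "The number of roots of a system of equations," *Funct. Anal. Appl.*, vol. 9, 1975.

[15] N. Saitoh and H. Yoshida, "The infinite divisibility and orthogonal polynomials with a constant recursion formula in free probability theory," *Probab. Math. Statist.*, vol. 21, 2001.

[16] G. Butler and J. McKay, "The transitive groups of degree up to eleven," *Comm. Algebra*, vol. 11, 1983.

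[17] F. Benaych-Georges and R. R. Nadakuditi, "The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices," *Adv. Math.*, vol. 227, 2011.
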